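# The Turing Test Between Strangers: The Query Complexity of Imitating a Population

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Generalized Turing Test with Querying, an imitator studies specimens of an agent and then tries to pass as that agent before another instance of it. Querying can defeat a password that all instances share. Humans, however, are not copies of one program. We study *populations*, in which every instance is a fresh $k$-bit individual drawn from an unknown distribution. This distribution, the *culture*, may take exponentially many bits to describe.

We prove that the worst-case number of conversations needed to hold the distinguisher's advantage to $\epsilon$ is $\Theta(k^2/\epsilon^3)$, independently of conversation length. If the distinguishers' verdicts are hidden, it is $\Theta(k^2/\epsilon^4)$. The upper bounds are for a computationally unbounded imitator that knows how an individual's bits determine its behavior. It need only overhear conversations. The lower bounds hold for $\epsilon\le 2^{-10}$ and $k\ge C\log(k/\epsilon)$, even against adaptive, concurrent queries. Under the same conditions, we obtain the minimax sample complexity of imitation learning from a mixture of experts in a mixture of environments.

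## 1 Introduction

The judge in Turing's imitation game [1] has to recognize a human being whom she has never met. The two have agreed on no password. What they have in common is a culture, of which each knows a small part. French [2] argued that this common background lets a judge expose any outsider who has not lived in it.

Mitropolsky, Neumarker, Rimoldi, Hong and Poggio [3] extend Turing's game to arbitrary agents. In their Generalized Turing Test (GTT), an instance of $B$ tries to tell another instance of $B$ from an imitator $A$. They observe that $B$ can win by demanding a password, and that $A$ can recover the password if it may first query a specimen (the GTTQ). They leave open the study of stronger password attacks, both on the GTT and on Turing's own test.

When all instances hold the same $k$ bits, an imitator makes progress by learning about those bits [4]. In Turing's setting this argument breaks down. Every conversation involves new individuals, and the culture they come from may be exponentially larger than any of them. Can a population use a large culture to keep outsiders out for exponentially long?

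It cannot, if the outsider has unlimited computation. In Section 3.1 **we prove that $O(k_Tk_D/\epsilon^3)$ conversations suffice to imitate any population with $k_T$-bit targets and $k_D$-bit distinguishers**. The imitator knows the set of possible individuals and nothing about the culture. It never meets the same instance twice, and it generally learns almost none of the culture.

Does a population gain anything over a set of identical copies? In Section 3.2 **we give a matching lower bound**, for small $\epsilon$ and individuals of at least logarithmic size. So the two sizes multiply, and the exponent $3$ is correct. The attack uses one question and one answer, and the distinguisher needs only a rough sense of which answers are popular.

Section 3.3 asks how much the imitator gains by seeing verdicts. **Without them, the optimal bound under the same conditions is $\Theta(k_Tk_D/\epsilon^4)$.** Sections 3.4 and 3.5 apply these results to distinguishers with specimens of their own, to evolving populations, and to imitation learning.

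## 2 Related Work

Naor and Rothblum [4] show that an unbounded observer can learn to impersonate after a number of observations linear in the entropy of the secret. Qian and Zhandry [5] prove a quantum counterpart for a fixed pair of parties observed repeatedly. For a population, the persistent secret is the whole culture, so these bounds can be exponential in $k$. In Blom's key predistribution scheme [6], users hold shares of a master secret whose size is quadratic in their storage. Our upper bound shows that no larger master secret can buy more than quadratically many observed sessions, at constant $\epsilon$.

Foster, Block and Misra [7] show that $O(\log|\Pi|/\epsilon^2)$ demonstrations suffice to imitate one expert from a finite class $\Pi$, with returns in $[0,1]$. Their method estimates the distribution of trajectories. For a mixture of experts this can require $|\Pi|^{\Omega(1)}$ samples, for example when each expert recites its own index. Loftin, Bandyopadhyay and Çelikok [8] study learning to cooperate with a population from its members' interactions. They make rationality assumptions, and their bound is exponential in the length of the imitated part of the interaction. We know of no earlier bound for arbitrary populations that is polynomial in the size of an individual.

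The closest proof idea is due to Dziembowski and Maurer [9]. They attack bounded-storage key agreement by storing many sampled views of one party, at a cost equal to the product of the parties' memories. The same conditioning argument underlies correlation rounding [10]. Our imitator cannot obtain any individual's private bits, so we use such samples only in the analysis. We also use the product structure behind the cut-and-paste lemma [11], the monotonicity of conditional mutual information under public discussion [12], and information-based analysis of posterior sampling [13]. The lower bound uses Berger's fourth-moment inequality [14] and standard random-coding and second-moment arguments.

## 3 Theory of the Turing Test Between Strangers

A conversation consists of $L$ alternating messages from a finite set, followed by the distinguisher's verdict in $\{0,1\}$. None of our bounds depends on $L$ or on the message set. Strategies may use private randomness and arbitrary memory.

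**Definition 1 (Population).** An *architecture* of size $(k_T,k_D)$, where $k_T,k_D\ge1$, consists of target strategies $(P_x)_{x\in\mathcal X}$ and distinguisher strategies $(J_y)_{y\in\mathcal Y}$, with $|\mathcal X|\le2^{k_T}$ and $|\mathcal Y|\le2^{k_D}$. A *culture* is a pair $\theta=(\mu,\nu)$ of distributions on $\mathcal X$ and $\mathcal Y$. The *population* $B_\theta$ is the following agent. As a target, each instance independently draws $X\sim\mu$ and runs $P_X$. As a distinguisher, it independently draws $Y\sim\nu$ and runs $J_Y$.

A population is an agent in the sense of [3], since the draw is part of an instance's own randomness. The case of $k$-bit individuals who can play either role is covered by $k_T=k_D=k$ for upper bounds and by $k_T=k_D=k/2$ for lower bounds.

**Definition 2 (Access).** A *session* is one conversation with a fresh instance, in a role chosen by the imitator. If the instance is a distinguisher, the imitator sees its verdict. An *overheard test* is the record of a conversation between a fresh target and a fresh distinguisher, including the verdict. All access ends before the actual test.

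In [3] the distinguisher instruction is an ordinary message, so a specimen can be put in either role. Two concurrent sessions simulate an overheard test by relaying messages.

Let $a_B$ and $a_A$ be the probabilities that a fresh distinguisher accepts a fresh target and the imitator, respectively. The distinguisher's advantage over guessing is
$$d(A,B)=\tfrac12(a_B-a_A).$$
The probabilities include the imitator's preparation. Following [3], we write $A\ge^q_\epsilon B$ when $d(A,B)\le\epsilon$.

### 3.1 Imitating Strangers

**Theorem 1.** Fix an architecture of size $(k_T,k_D)$ and $0<\epsilon\le1/2$. Let $Q=\lceil12k_Tk_D/\epsilon^3\rceil$. For each of the following forms of access, there is a computationally unbounded imitator $A$ with $A\ge^q_\epsilon B_\theta$ for every culture $\theta$:

- (a) at most $2Q$ sessions, held one at a time;
- (b) at most $Q$ overheard tests.

In the actual test, $A$ runs one of the strategies $P_x$.

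The proof is in Appendix B.1. Imagine that we could read the bits of about $k_D/\epsilon^2$ random targets. A distinguisher holds only $k_D$ bits, so given this sample it would be nearly independent of one more target. The sample therefore accounts for almost all that two strangers have in common, and it has only about $k_Tk_D/\epsilon^2$ bits.

The imitator never sees this sample. But whenever the sample helps strangers recognize each other, their conversations leak information about it. We show that advantage $\epsilon$ forces a leak of order $\epsilon$ per conversation. This can continue for only $O(k_Tk_D/\epsilon^3)$ conversations.

### 3.2 A Password Attack Without a Password

**Theorem 2.** There are constants $c,C>0$ such that the following holds. Suppose
$$0<\epsilon\le2^{-10}\qquad\text{and}\qquad \min(k_T,k_D)\ge C\log(k_Tk_D/\epsilon).\tag{$*$}$$
Then there is an architecture of size $(k_T,k_D)$, with two-message conversations, in which every imitator using at most $c\,k_Tk_D/\epsilon^3$ sessions has $d(A,B_\theta)>\epsilon$ for some culture $\theta$. The sessions may be adaptive and concurrent. The individuals are computed by circuits of size $\mathrm{poly}(k_T,k_D,1/\epsilon)$.

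The proof is in Appendix B.2. Each target has its own secret and answers a question by hashing it with that secret. Each distinguisher knows one random question and a noisy sketch of how many targets give each answer. A true target makes its own answer slightly more popular, and the sketch detects this. An outsider has to extract individual secrets from a stream of anonymous answers, which is slow.

### 3.3 What Is a Verdict Worth?

Suppose now that verdicts are hidden, so that the imitator sees only messages.

**Theorem 3.** Suppose verdicts are hidden.

- (a) For every architecture of size $(k_T,k_D)$ and $0<\epsilon\le1/2$, some computationally unbounded imitator using at most $\lceil k_Tk_D/\epsilon^4\rceil$ overheard conversations satisfies $A\ge^q_\epsilon B_\theta$ for every $\theta$.
- (b) Under $(*)$, the conclusion of Theorem 2 holds for imitators using at most $c\,k_Tk_D/\epsilon^4$ sessions.

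The proof is in Appendix B.3. For a known prior on cultures, the imitator in (a) just samples from the Bayesian next-message predictor.

### 3.4 Experienced Distinguishers and Evolving Cultures

Our theorems do not require distinguishers to resemble targets. They therefore also apply to the Universal Turing Test of [3], provided the imitator can query the distinguisher or overhear its tests. That paper asks what happens when the distinguisher has specimens too.

**Corollary 4.** Suppose each distinguisher may privately consult $r$ fresh targets, before or during its test. Then $O(k_T(k_D+rk_T)/\epsilon^3)$ overheard tests by such distinguishers suffice for an unbounded imitator.

*Proof.* The distinguisher and its specimens together form one strategy, indexed by $(y,x_1,\dots,x_r)$. Apply Theorem 1(b). ∎

Can a population escape by changing its culture while the imitator listens? A large population has to change very quickly.

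**Corollary 5.** Suppose instances are drawn uniformly, with replacement, from a list of $R$ individuals. After each overheard test, an adversary who knows the entire past rewrites at most $r$ entries, within the architecture. Then the imitator of Theorem 1(b) concedes advantage at most $\epsilon+2rQ(Q+1)/R$.

*Proof.* Couple the game with one in which the list never changes, drawing the same positions in both. There are at most $2Q+2$ draws. Each lands on a rewritten entry with probability at most $rQ/R$, and otherwise the games agree. ∎

### 3.5 Learning from Many Experts in Many Environments

Let $\Pi$ be a finite class of policies and $\mathcal E$ a finite class of episodic environments, each with at least two members. Both may be stochastic and history-dependent. Actions, observations and the horizon are finite, and returns lie in $[0,1]$. Each demonstration pairs an expert and an environment, drawn independently from unknown distributions on $\Pi$ and $\mathcal E$. Their identities are not revealed.

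**Corollary 6.** To come within $\epsilon$ of the average expert's return, in expectation over the data and a fresh environment, it suffices to have

- $O(\log|\Pi|\log|\mathcal E|/\epsilon^3)$ demonstrations if returns are observed;
- $O(\log|\Pi|\log|\mathcal E|/\epsilon^4)$ demonstrations if they are not.

Both bounds are optimal in the worst case over classes whose logarithmic sizes satisfy $(*)$.

*Proof.* View an environment as a distinguisher that accepts with probability equal to the return. The loss in return is then $2d$, and Theorems 1(b) and 3(a) give the upper bounds. For the lower bounds, take the verdict as the return in Theorems 2 and 3(b), and simulate each demonstration by two sessions. ∎

## 4 Discussion and Future Work

A population can resist an unbounded imitator for quadratically many conversations in the size of an individual. Enlarging its culture cannot extend this, and neither can lengthening the interrogation.

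The main open question is computational. One-way functions already let identical copies resist efficient imitators, and they are necessary when the secret is efficiently generated [4]. A culture need not be efficiently samplable, so that converse does not apply. Can a population of efficient individuals resist efficient imitation under a weaker assumption? A second question is whether the exponent of $\epsilon$ drops when members always accept one another. In our hard populations they do so only about half the time.

## A Limitations

The upper bounds count conversations and place no limit on computation. The imitators come from a minimax argument, and their guarantees hold in expectation over their preparation, as the GTTQ prescribes. Target and distinguisher must be drawn independently given the culture, so acquaintances are excluded. The size of an individual includes every private source it can consult during a conversation. The lower bounds concern constructed populations, and we make no empirical claim about humans or language models.

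## B Proofs

Information is measured in nats. We write $\mathrm{Hel}^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2$ and use the standard inequalities $\mathrm{Hel}^2\le\mathrm{KL}$ and $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ (Pinsker).

A *record* $\tau$ consists of the messages and the verdict. For a target strategy, $P(\tau)$ is the probability that it sends its part of $\tau$ when fed the other part. We define $J(\tau)$ likewise, including the verdict. A conversation then has law $JP$, so $\sum_\tau J(\tau)P(\tau)=1$ for every pair of strategies. Mixing strategies averages these functions. We write $\sum_{\rm acc}$ for the sum over records with verdict $1$.

### B.1 Proof of Theorem 1

**Reduction to a known prior.** For each form of access there are finitely many deterministic imitators of the required kind. Their mixtures form a compact simplex. Suppose that for every finitely supported prior on cultures, some imitator has average advantage at most $\epsilon$. By von Neumann's minimax theorem, the closed sets $\{A:d(A,B_\theta)\le\epsilon\}$ have the finite intersection property. By compactness they have a common point. It therefore suffices to treat a known, finitely supported prior on $\theta$.

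**An imaginary sample.** Consider $Q$ successive experiments on fresh instances, each chosen as a function of the earlier outcomes. Let $O_1,\dots,O_Q$ be the outcomes and $V_j=(O_1,\dots,O_j)$. Given $\theta$, draw further independent individuals $X,X_1,\dots,X_m\sim\mu$ and $Y\sim\nu$. Put $Z_i=(X_1,\dots,X_i)$.

**Lemma 7.** For independent uniform $i\in\{0,\dots,m-1\}$ and $j\in\{0,\dots,Q-1\}$,
$$\alpha:=\mathbb E_{i,j}\,I(X;Y\mid Z_i,V_j)\le\frac{k_D}{m},\qquad \beta:=\mathbb E_{i,j}\,I(Z_i;O_{j+1}\mid V_j)\le\frac{(m-1)k_T}{Q}.$$

*Proof.* The tuples $(X,Y,Z_i,V_j)$ and $(X_{i+1},Y,Z_i,V_j)$ have the same law. By the chain rule, for each $j$,
$$\sum_i I(X_{i+1};Y\mid Z_i,V_j)=I(Z_m;Y\mid V_j)\le k_D.$$
For each $i$, the chain rule also gives
$$\sum_j I(Z_i;O_{j+1}\mid V_j)=I(Z_i;V_Q)\le i\,k_T.\qquad∎$$

The next lemma is the reason why the leak is linear in the advantage.

**Lemma 8.** For any strategies $J,J',P,P'$, the sum $\sum_{\rm acc}(J-J')(P-P')$ is at most each of

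- (i) $3\,\mathrm{Hel}^2(JP',J'P')+3\,\mathrm{Hel}^2(J'P,J'P')$;
- (ii) $\mathrm{Hel}^2(JP,J'P')$.

*Proof.* (i) The sum of $(J-J')(P-P')$ over all records is $1-1-1+1=0$. So the sum over accepting records is at most the total magnitude of the negative terms.

Consider a record with $J>J'$ and $P<P'$. Put $\xi=\sqrt J-\sqrt{J'}$ and $\zeta=\sqrt{P'}-\sqrt P$. Then $J-J'=\xi^2+2\xi\sqrt{J'}$ and $P'-P\le\min(P',2\zeta\sqrt{P'})$. Hence
$$(J-J')(P'-P)\le\xi^2P'+4\xi\zeta\sqrt{J'P'}\le3\xi^2P'+2\zeta^2J'.$$
The case $J<J'$ and $P>P'$ is symmetric. Summing over records proves (i).

(ii) By AM–GM, $JP'+J'P\ge2\sqrt{JPJ'P'}$. So each term is at most $(\sqrt{JP}-\sqrt{J'P'})^2$. ∎

**The imitator.** It chooses $j$ uniformly, performs $j$ experiments, and obtains $V=V_j$. It then draws a target from the conditional law of $X$ given $V$ and runs it. Define
$$\bar P=\mathbb E[P_X\mid V],\qquad \bar J=\mathbb E[J_Y\mid V].$$
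In case (a), the experiment performed after view $V$ has two sessions. The imitator plays $\bar P$ against a real distinguisher, and then plays $\bar J$ against a real target. The outcome is the pair of records. In case (b), the experiment is one overheard test.

**Analysis.** Take $m=\lceil k_D/\epsilon^2\rceil$. Lemma 7 gives $\alpha\le\epsilon^2$ and $\beta\le\epsilon/12$. Write $Z=Z_i$, and let
$$P_Z=\mathbb E[P_X\mid Z,V],\qquad J_Z=\mathbb E[J_Y\mid Z,V].$$
Conditional laws are taken for fixed $i,j$, and outer expectations average over them.

Given $V$, the imitator's draw is independent of the real distinguisher. So $a_A=\mathbb E\sum_{\rm acc}\bar J\bar P$.

We have $a_B=\mathbb E\sum_{\rm acc}J_YP_X$. Replace the law of $(X,Y)$ given $(Z,V)$ by the product of its marginals. By Pinsker's and Jensen's inequalities,
$$a_B\le\mathbb E\sum_{\rm acc}J_ZP_Z+\sqrt{\alpha/2}.$$
Since $\mathbb E[J_Z\mid V]=\bar J$ and $\mathbb E[P_Z\mid V]=\bar P$, it follows that
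$$a_B-a_A\le\sqrt{\alpha/2}+\Gamma,\qquad \Gamma:=\mathbb E\sum_{\rm acc}(J_Z-\bar J)(P_Z-\bar P).\tag{1}$$

*Case (a).* Given $(Z,V)$, the two records of the next experiment have laws $J_Z\bar P$ and $\bar JP_Z$. Given only $V$, each has law $\bar J\bar P$. Each record carries at most as much information about $Z$ as the pair does, so
$$\mathbb E\,\mathrm{KL}(J_Z\bar P\,\|\,\bar J\bar P)\le\beta,\qquad \mathbb E\,\mathrm{KL}(\bar JP_Z\,\|\,\bar J\bar P)\le\beta.$$
Lemma 8(i) gives $\Gamma\le6\beta\le\epsilon/2$.

*Case (b).* Let $R_Z$ and $\bar R$ be the laws of the next record given $(Z,V)$ and given $V$. Then $\mathbb E\,\mathrm{Hel}^2(R_Z,\bar R)\le\beta$. Data processing gives $\mathbb E\,\mathrm{Hel}^2(R_Z,J_ZP_Z)\le\alpha$.

Let $Z'$ be an independent copy of $Z$ given $V$. By Lemma 8(ii),
$$\Gamma=\tfrac12\mathbb E\sum_{\rm acc}(J_Z-J_{Z'})(P_Z-P_{Z'})\le\tfrac12\mathbb E\,\mathrm{Hel}^2(J_ZP_Z,J_{Z'}P_{Z'}).$$
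Given $V$, the right side is the variance of the random vector $\sqrt{J_ZP_Z}$. This is at most its mean squared distance from the fixed vector $\sqrt{\bar R}$. Therefore
$$\Gamma\le\mathbb E\,\mathrm{Hel}^2(J_ZP_Z,\bar R)\le2\alpha+2\beta\le\tfrac76\epsilon.$$

In both cases (1) gives $a_B-a_A\le(1/\sqrt2+7/6)\epsilon<2\epsilon$. The average advantage is thus at most $\epsilon$. ∎

### B.2 Proof of Theorem 2

We treat visible and hidden verdicts together, which also proves Theorem 3(b).

**Parameters.** Let $n=\lfloor k_T/2\rfloor$, and let $K$ be the power of two in $(k_D/4,k_D/2]$. For $\lambda$ a power of four, set
$$b=\begin{cases}\lambda&\text{if verdicts are visible,}\\ 1&\text{if they are hidden,}\end{cases}\qquad \kappa=\frac1{4\sqrt{\lambda b}}.$$
Choose the largest $\lambda$ with $\kappa/32>\epsilon$. Since $\epsilon\le2^{-10}$, we have $\lambda\ge4$. Moreover $\lambda=\Theta(1/\epsilon)$ in the visible case and $\lambda=\Theta(1/\epsilon^2)$ in the hidden case. Put
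$$W=Kb,\qquad M=\lambda W,\qquad Q=n\lambda^2W/4,\qquad N=(200MQ)^2,\qquad \ell=WN.$$
There will be $W$ answers, $M$ targets in the culture, and $N$ questions. The session budget $Q$ is $\Theta(k_Tk_D/\epsilon^3)$ in the visible case and $\Theta(k_Tk_D/\epsilon^4)$ in the hidden case.

All these parameters are polynomial in $k_Tk_D/\epsilon$. For large enough $C$, condition $(*)$ therefore gives $n,W\ge2$ and
$$M2^n\le2^{k_T},\qquad N2^K(2b)^4\le2^{k_D},\qquad \sqrt{2\ell}\,2^{-n/4}\le\frac1{32M}.\tag{2}$$

**Lemma 9.** There is a set $\mathcal G\subseteq\{\pm1\}^W$ of size at most $2^K(2b)^4$ whose convex hull contains $[-\gamma,\gamma]^W$, where $\gamma=1/(2\sqrt b)$.

*Proof.* Evaluate a random polynomial of degree at most three over $\mathbb F_{2b}$ at $b$ distinct points, and keep one bit of each value. This gives a vector $\sigma\in\{\pm1\}^b$ with 4-wise independent uniform coordinates and at most $(2b)^4$ possible values. Let $\mathcal G$ consist of all vectors $(e_1\sigma,\dots,e_K\sigma)$ with $e_1,\dots,e_K\in\{\pm1\}$.

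For $z\in\mathbb R^b$ and $S=\langle\sigma,z\rangle$, we have $\mathbb ES^2=\|z\|_2^2$ and $\mathbb ES^4\le3\|z\|_2^4$. Hölder's inequality gives
$$\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\frac{\|z\|_2}{\sqrt3}\ge\gamma\|z\|_1.$$
For $z=(z_1,\dots,z_K)\in\mathbb R^W$, choosing the signs optimally gives
$$\max_{g\in\mathcal G}\langle g,z\rangle\ge\sum_j\mathbb E|\langle\sigma,z_j\rangle|\ge\gamma\|z\|_1.$$
So no hyperplane strictly separates a point of $[-\gamma,\gamma]^W$ from $\mathcal G$. ∎

**The architecture.** Fix a public function $h$ with values $h_i(s,u)\in[W]$, for $i\in[M]$, $s\in\{0,1\}^n$ and $u\in[N]$.

- A target is a pair $(i,s)$. On question $u$, it answers $h_i(s,u)$ with probability $1/2$. Otherwise it gives a uniform answer.
- A distinguisher is a pair $(u,g)\in[N]\times\mathcal G$. It asks $u$ and accepts the answer $w$ if $g(w)=1$.

Messages outside the expected range are read as $1$. By (2), the architecture has the required size.

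We choose $h$ at random with uniform, $\ell N$-wise independent values. A random polynomial of degree less than $\ell N$ over a large enough binary field, with its output truncated, has this property. All individuals then have polynomial-size circuits.

**The culture.** Draw $s_1,\dots,s_M$ independently and uniformly from $\{0,1\}^n$. Targets are uniform over the pairs $(i,s_i)$. Define
$$c_u(w)=\#\{i:h_i(s_i,u)=w\},$$
$$\phi(c)=\kappa\cdot\max\bigl(-2\sqrt\lambda,\ \min(c-\lambda,\,2\sqrt\lambda)\bigr).$$
Then $|\phi|\le\gamma\le1/2$. For integers $c$,
$$\phi(c+1)-\phi(c)=\kappa\,\mathbf 1[c\in\mathcal I],\qquad \mathcal I=[\lambda-2\sqrt\lambda,\ \lambda+2\sqrt\lambda).\tag{3}$$
A distinguisher has uniform $u$. Given $u$, its vector $g$ is drawn so that $\mathbb E\,g(w)=\phi(c_u(w))$ for all $w$, which Lemma 9 permits.

An answer $w$ to question $u$ is thus accepted with probability $(1+\phi(c_u(w)))/2$. Call $\mathbb E\,\phi(c_u(w))$ the responder's *score*. The advantage is one quarter of the difference between the scores of a true target and the imitator. We average scores over $h$ and the secrets, allowing the imitator to depend on $h$. Let $\phi_0=\mathbb E\,\phi(\mathrm{Bin}(M,1/W))$.

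**Step 1: true targets score at least $\phi_0+3\kappa/16$.** A uniform answer scores $\phi_0$. A hashed answer has count $1+S$, where $S\sim\mathrm{Bin}(M-1,1/W)$. By (3), it scores
$$\phi_0+\kappa(1-1/W)\Pr[S\in\mathcal I].$$
The mean of $S$ lies in $(\lambda-1,\lambda)$ and its variance is at most $\lambda$. If $S\notin\mathcal I$, then $|S-\mathbb ES|\ge2\sqrt\lambda$. Chebyshev's inequality gives $\Pr[S\in\mathcal I]\ge3/4$. The claim follows because $W\ge2$ and half the answers are hashed.

**Step 2: few secrets fit any table of answers.** Let $f:U\to[W]$, where $U\subseteq[N]$. Call $s$ *exceptional for $(i,f)$* if
$$\#\{u\in U:h_i(s,u)=f(u)\}>\bigl(\sqrt{|U|/W}+\sqrt n\bigr)^2.$$
Call $h$ *good* if every pair $(i,f)$ has fewer than $\ell$ exceptional strings.

Bernstein's inequality [15, Theorem 2.10] says that a binomial variable of mean $v$ exceeds $v+\sqrt{2vx}+x/3$ with probability at most $e^{-x}$. Taking $x=2n$, a fixed string is exceptional with probability at most $e^{-2n}$. These events are independent for any $\ell$ distinct strings. There are $(W+1)^N\le e^\ell$ partial functions $f$, so
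$$\Pr[h\text{ is not good}]\le Me^{\ell}\,2^{n\ell}e^{-2n\ell}\le Me^{-\ell}\le M/N.\tag{4}$$

**Step 3: the imitator rarely finds a table that fits a true secret.** Draw in advance the questions of the at most $Q$ distinguisher sessions. They are distinct except with probability $Q^2/N$. Fix distinct questions, a good $h$, the imitator's coins, an index $i$, and all secrets other than $s_i$. The imitator's view is now a sequence of at most $Q$ answers and verdicts, in the order in which it receives them.

*Claim.* Let $f$ be any partial function determined by the view and the fixed data. Then $s_i$ is exceptional for $(i,f)$ with probability at most $\sqrt{2\ell}\,2^{-n/4}$.

To prove this, let $\mathbb P_s$ be the law of the view when $s_i=s$. Define a reference law $\mathbb P_0$ in which target $i$ always answers uniformly and is omitted from the counts that determine verdicts. This law does not depend on $s$. We bound the conditional $\chi^2$ divergence of each observation under $\mathbb P_s$ from its law under $\mathbb P_0$.

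- *An answer to question $u$.* Under $\mathbb P_0$, every $w$ has probability at least $1/(2W)$. The two laws differ at $w$ by $(\mathbf 1[h_i(s,u)=w]-1/W)/(2M)$. So $\chi^2\le W/(2M^2)$.
- *A verdict on $(u,w)$.* The two laws agree unless $h_i(s,u)=w$, which we call a *hit*. On a hit, the acceptance probability moves by at most $\kappa/2$ from a value in $[1/4,3/4]$. So $\chi^2\le2\kappa^2$.

These conditional laws remain valid under concurrency. Each instance is independent given the culture and produces only one answer or verdict.

Let $H=(\sqrt{Q/W}+\sqrt n)^2\le2Q/W+2n$. Define $\mathbb P'_s$ like $\mathbb P_s$, except that verdicts on hits after the first $\lfloor H\rfloor$ follow the reference law. Along every view, the divergences of $\mathbb P'_s$ from $\mathbb P_0$ sum to at most $n/4$. Indeed, answers contribute at most $QW/(2M^2)=n/8$. Verdicts are observed only when $b=\lambda$, and they then contribute at most
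$$2\kappa^2H\le\frac{1}{8\lambda^2}\Bigl(\frac{n\lambda^2}{2}+2n\Bigr)\le\frac n8.$$

Let $\rho_t$ be the likelihood ratio of $\mathbb P'_s$ to $\mathbb P_0$ after $t$ observations, and let $\chi_t^2$ be the conditional divergence at step $t$. Then $\rho_t^2/\prod_{t'\le t}(1+\chi_{t'}^2)$ is a $\mathbb P_0$-martingale of mean one. Hence the final ratio $\rho$ satisfies $\mathbb E_0\,\rho^2\le e^{n/4}$.

Let $f_0$ be the table of answers that the imitator gave to distinguishers. It is a partial function because the questions are distinct. Let $E_s$ be the set of views for which $s$ is exceptional for $(i,f_0)$ or for $(i,f)$. A view outside $E_s$ has at most $H$ hits, so it has the same probability under $\mathbb P_s$ and $\mathbb P'_s$. By Cauchy–Schwarz,
$$\mathbb P_s(E_s)=\mathbb P'_s(E_s)\le\sqrt{e^{n/4}\,\mathbb P_0(E_s)}.$$
Since $h$ is good, each view lies in fewer than $2\ell$ of the sets $E_s$. Averaging over $s$ and using concavity gives
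$$\mathbb E_s\,\mathbb P_s(E_s)\le\sqrt{e^{n/4}\cdot2\ell\,2^{-n}}\le\sqrt{2\ell}\,2^{-n/4}.$$
This proves the claim.

**Step 4: the imitator scores at most $\phi_0+\kappa/16$.** Its view and coins determine a function $F:[N]\to[W]$ that gives its answer in the actual test. Let $u$ be the test question, which is uniform and independent of its preparation. Let $\xi_1,\dots,\xi_M$ be independent Bernoulli$(1/W)$ variables, independent of everything else.

Starting from $\mathbb E\,\phi(\sum_i\xi_i)=\phi_0$, replace $\xi_i$ by $\mathbf 1[h_i(s_i,u)=F(u)]$ for $i=1,\dots,M$ in turn. The final expectation is the imitator's score. Put
$$U_i=\Bigl\{u:\ \sum_{j<i}\mathbf 1[h_j(s_j,u)=F(u)]+\sum_{j>i}\xi_j\in\mathcal I\Bigr\}.$$
By (3), the $i$th replacement changes the expectation by
$$\kappa\,\mathbb E\Bigl[\frac1N\sum_{u\in U_i}\Bigl(\mathbf 1[h_i(s_i,u)=F(u)]-\frac1W\Bigr)\Bigr].$$
The quantity in brackets is always at most $1$. If $s_i$ is not exceptional for $(i,F|_{U_i})$, it is at most $(2\sqrt{nN}+n)/N\le3\sqrt{n/N}$.

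Once the $\xi_j$ are also fixed, $F|_{U_i}$ is determined by the view and the data fixed in Step 3, so the claim applies. Using (2), (4) and $Q\ge n$, the change is at most
$$\kappa\Bigl(3\sqrt{\frac nN}+\frac MN+\frac{Q^2}{N}+\sqrt{2\ell}\,2^{-n/4}\Bigr)\le\frac{\kappa}{M}\Bigl(\frac3{200}+\frac2{40000}+\frac1{32}\Bigr)\le\frac{\kappa}{16M}.$$
Summing over $i$ proves the bound.

**Conclusion.** By Steps 1 and 4, the average advantage is at least $\frac14(\frac{3\kappa}{16}-\frac\kappa{16})=\kappa/32>\epsilon$. Apply this to the imitator that is optimal for each $h$. It follows that for some fixed $h$, every imitator with at most $Q$ sessions has average advantage greater than $\epsilon$ over the secrets. Each such imitator therefore has advantage greater than $\epsilon$ against it in some culture. ∎

### B.3 Proof of Theorem 3

Part (b) is the case $b=1$ of Appendix B.2.

For part (a), we may again assume a known prior. Apply Lemma 7 with $m=\lceil k_D/\epsilon^2\rceil$ and $Q=\lceil k_Tk_D/\epsilon^4\rceil$, where each outcome consists of the messages of one overheard conversation. Then $\alpha,\beta\le\epsilon^2$. Write $V=V_j$ and $Z=Z_i$. Let $T=(T_1,\dots,T_L)$ be the messages of a conversation between $X$ and $Y$. The triple $(Z,V,T)$ has the same law as $(Z,V,O_{j+1})$.

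The imitator chooses $j$ uniformly and observes $V$. At each of its turns $t$, it samples from the law of $T_t$ given $(T_{<t},V)$, acting arbitrarily on histories of probability zero.

Compare the laws of $(V,Y,T)$ with a true target and with this imitator. Their conditional factors differ only at the target's turns. By the chain rule, the divergence of the first law from the second is
$$\sum_t I(T_t;Y\mid T_{<t},V)\le\sum_t I(T_t;Z\mid T_{<t},V)+\sum_t I(T_t;Y\mid Z,T_{<t},V),\tag{5}$$
where all sums run over the target's turns. The first sum on the right is at most $I(T;Z\mid V)$.

For the second sum, put $\Phi_t=I(X;Y\mid Z,V,T_{\le t})$. At a target's turn, $T_t$ is independent of $Y$ given $(X,Z,V,T_{<t})$. Therefore
$$\Phi_{t-1}=I(X,T_t;Y\mid Z,V,T_{<t})=I(T_t;Y\mid Z,V,T_{<t})+\Phi_t.$$
At a distinguisher's turn, the symmetric identity gives $\Phi_{t-1}\ge\Phi_t$. So the second sum is at most $\Phi_0=I(X;Y\mid Z,V)$.

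Averaged over $i$ and $j$, the divergence (5) is at most $\alpha+\beta\le2\epsilon^2$. The verdict has the same law given $(Y,T)$ in both cases. Pinsker's and Jensen's inequalities give $a_B-a_A\le\epsilon$, so the average advantage is at most $\epsilon/2$. ∎
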